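# Inconsistency and Worst-Case Limiting Error of the Most-Starving OCBA Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal computing budget allocation (OCBA) is a standard method for selecting the best of $k$ designs by sampling. Its fully sequential "most-starving" implementation is known as OCBA-1. Li and Gao state that, with known variances and a unique best design, its probability of false selection (PFS) tends to zero exponentially fast. Later work shows that ties among non-best designs can destroy the exponential rate of adaptive procedures. We show that for OCBA-1 they can destroy convergence itself. For Gaussian samples with a common known variance, OCBA-1 is consistent if and only if no three non-best designs share a mean. In particular, it is inconsistent in every slippage configuration with $k\ge4$. We then determine how large the permanent error can be: the supremum of the limiting PFS over all mean vectors is exactly $1-3/k$, for every initial sample size. Both results follow from the fact that, when all means are equal, exactly three designs are sampled infinitely often.

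## 1 Introduction

The designs of a discrete-event system can often be evaluated only by simulation. In ranking and selection (R&S), one samples $k$ designs in order to find the one with the largest mean. OCBA [1, 2] prescribes the share of the budget that each design should receive. These shares depend on the unknown means, so they are estimated as sampling proceeds. The most-starving algorithm of Chen and Lee [3] recomputes them after each sample and samples the design that is furthest below its target.

Li and Gao [4] call this algorithm OCBA-1. They assume Gaussian samples, known variances and a unique best design. Their Theorem 3.1 states that OCBA-1 almost surely finds the best design and attains the OCBA shares. Their Theorem 3.3 states that its probability of false selection (PFS) and expected opportunity cost (EOC) decay exponentially.

The closest negative results concern the speed at which the error vanishes. Wu and Zhou [5] study three other OCBA implementations with estimated variances and distinct means. They prove consistency, and they obtain subexponential lower bounds on PFS by freezing designs at unlucky initial estimates. Li and Wan [6] treat known variances as well. They show that two tied non-best means force a zero error exponent for every consistent procedure that tracks the rate-optimal allocation. Neither result prevents PFS from tending to zero. On the positive side, Frazier and Powell [7] prove consistency of a Bayesian version of OCBA for linear loss.

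Related warnings appear in best arm identification. Garivier and Kaufmann [8] add forced exploration to their largest-deficit rule, D-Tracking, because plug-in estimates may cause an arm to be abandoned. Degenne and Koolen [9] observe that this rule can leave the convex hull of oscillating targets. Jourdan et al. [10] discuss the difficulties that equal means cause for top-two rules. Our argument uses freezing events in the spirit of [5] and an effect of the kind seen in [9]. The new difficulty is that the freezing must last forever. Under ties, the law of the iterated logarithm keeps pushing the target of a frozen design above its count, so we must show that some other design is always more starved.

We obtain three results for Gaussian samples with a common known variance. To our knowledge, they give the first proof that this algorithm is inconsistent.

- If all means are equal, OCBA-1 almost surely samples exactly three designs infinitely often.
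- With a unique best design, OCBA-1 is consistent exactly when no three non-best designs share a mean. This is the precise range of validity of Theorem 3.1 of [4] in our setting.
- With an unlimited budget, the probability of correct selection is always at least $3/k$, and this constant cannot be increased.

Section 2 describes the model and the algorithm. Section 3 states the theorems, Section 4 explains the mechanism behind them, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Optimality Conditions

There are $k\ge3$ designs. Samples of design $i$ have distribution $\mathcal N(\mu_i,\sigma^2)$, all samples are independent, and $\sigma$ is known. When the largest mean is unique, $b$ denotes the design that has it. For a common variance, the optimality conditions of [1] give shares $\alpha_i^*$ that sum to one and satisfy

$$\alpha_i^*\propto(\mu_b-\mu_i)^{-2}\quad(i\ne b),\qquad \alpha_b^*=\Big(\sum_{i\ne b}(\alpha_i^*)^2\Big)^{1/2}.\tag{1}$$

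### 2.2 Algorithm Description

We use the following notation, and omit $t$ when it is clear.

| Symbol | Meaning |
|---|---|
| $t$ | time, measured as the total number of samples taken |
| $N_i(t)$ | count of design $i$, i.e., its number of samples |
| $\bar X_i(n)$ | average of the first $n$ samples of design $i$ |
| $x_i(t)$ | current sample mean $\bar X_i(N_i(t))$ |
| $\hat b(t)$ | leader, i.e., the design with the largest $x_i$ |
| $g_i(t)$ | gap $x_{\hat b}-x_i$ |
| $g(t)$ | smallest gap, $\min_{i\ne\hat b}g_i$ |
| $J$ | set of designs sampled infinitely often |

The *top two* are the two designs with the largest sample means. Substituting sample means into (1) gives the *targets*

$$\hat N_i=\frac{z}{g_i^2}\quad(i\ne\hat b),\qquad \hat N_{\hat b}=\Big(\sum_{i\ne\hat b}\hat N_i^2\Big)^{1/2},\tag{2}$$

where $z=z(t)$ is determined by $\sum_i\hat N_i=t+1$. The *deficits* $D_i=\hat N_i-N_i$ sum to one.

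> **OCBA-1 Algorithm**
> 1. Take $n_0\ge1$ samples of each design.
> 2. At each time $t\ge kn_0$, compute (2) and take one sample of the design with the largest deficit.
> 3. When the budget is spent, output the leader.

This is the algorithm of [4] with increment $\Delta=1$. Ties between sample means or between deficits have probability zero (see Section A.1), and we ignore them.

### 2.3 Performance Measures

We consider $\mathrm{PFS}_t=\mathbb P(\hat b(t)\ne b)$ and $\mathrm{EOC}_t=\mathbb E[\mu_b-\mu_{\hat b(t)}]$. The algorithm is *consistent* at a mean vector if $\mathrm{PFS}_t\to0$, or equivalently if $\mathrm{EOC}_t\to0$.

## 3 Asymptotic Analysis of the OCBA-1 Algorithm

All results hold for every fixed $n_0\ge1$. We begin with a lemma that restricts how a design can be abandoned.

**Lemma 3.1.** *Let the means be arbitrary and put $v=\max_{i\in J}\mu_i$. Almost surely, if $J\ne\{1,\dots,k\}$, then at least three designs in $J$ have mean $v$, and every design outside $J$ has a final sample mean below $v$.*

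The first theorem shows that abandonment does occur.

**Theorem 3.1.** *If all $k$ means are equal, then $|J|=3$ almost surely, and $J$ is uniformly distributed over the triples of designs.*

An abandoned design supplies only finitely many samples, so changing its mean cannot make abandonment impossible. This leads to the exact condition for consistency.

**Theorem 3.2.** *Suppose that the best design $b$ is unique.*

*(i) Almost surely, on $\{b\in J\}$ we have $\hat b(t)=b$ for all large $t$ and $N_i(t)/t\to\alpha_i^*$ for all $i$. On $\{b\notin J\}$ we have $\hat b(t)\neq b$ for all large $t$. Hence $\mathrm{PFS}_\infty:=\lim_t\mathrm{PFS}_t$ exists and equals $\mathbb P(b\notin J)$.*

*(ii) $\mathrm{PFS}_\infty>0$ if and only if three non-best designs have the same mean.*

The last theorem gives the exact worst case. In the *slippage configuration* with gap $\delta>0$, every $i\ne b$ has $\mu_i=\mu_b-\delta\sigma$.

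**Theorem 3.3.**

*(i) Every mean vector with a unique best design has $\mathrm{PFS}_\infty\le1-3/k$.*

*(ii) In the slippage configuration with $k\ge4$, $\mathrm{PFS}_\infty$ is a positive, continuous and strictly decreasing function of $\delta$, and*

$$\lim_{\delta\downarrow0}\ \lim_{t\to\infty}\mathrm{PFS}_t=1-\frac3k .$$

The order of the limits matters. At every fixed $\delta$, equal allocation drives PFS to zero exponentially fast. With 100 designs and a small fixed $\delta$, OCBA-1 is wrong with probability close to $0.97$ even with an unlimited budget.

**Remark 3.1.** The consistency proof in [4] takes for granted that every $\hat N_i(t)/t$ has a positive limit. This fails when the largest sample means converge to a common value, because the target shares of the remaining designs then tend to zero. □

**Remark 3.2.** Near ties inherit the failure over long horizons. If the means are moved by at most $\epsilon\sigma$ without changing $b$, Pinsker's inequality shows that $\mathrm{PFS}_t$ changes by at most $\epsilon\sqrt t/2$. So for $k\ge4$, even among vectors with distinct means, no bound on $\mathrm{PFS}_t$ that depends only on $t,k,n_0,\sigma$ and $\min_{i\ne b}(\mu_b-\mu_i)$ can tend to zero. □

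## 4 Sampling Behavior under Ties

Suppose that three tied designs hold almost all of the budget. By (2), their targets are nearly the sides of a right triangle. A fourth design with a negligible target is sampled only if all deficits are nearly zero, so the three counts must also nearly form a right triangle.

Near such a triangle, however, the design with the largest count is sampled only when the ratio of the two gaps lies in a narrow interval. This ratio keeps fluctuating. The two shorter sides therefore grow faster, and the triangle stays acute. The argument degenerates for very thin triangles and for isosceles ones, which need separate treatment.

The first three lemmas are deterministic.

**Lemma 4.1.**

*(i) The targets are strictly ordered as the sample means are. Each is at most $(t+1)/2$, and those of the top two are at least $t/(2k)$. In particular $z\le tg^2$.*

*(ii) If $j$ is sampled, then $D_j>0$, $|D_i|\le kD_j$ for all $i$, and every design with a larger sample mean has a larger count. All counts are at most $t/2+1$.*

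*(iii) If a design outside the top two is sampled, the leader's count is at least $t/(7k)$.*

**Lemma 4.2.** *Let $\eta\in(0,1)$ and $m\ge1$, and let $n/m$ be large enough in terms of $k$ and $\eta$. Suppose that designs $3,\dots,k$ have counts at most $m$ throughout $[2n,2n+3km]$. Then at some time in this interval design 1 or 2 is sampled, these designs are the top two, their counts are within $3km$ of $n$, and*

$$(1-\eta)\,n\,(x_1-x_2)^2\sum_{j\ge3}g_j^{-2}\le1+\sum_{j\ge3}N_j.\tag{3}$$

A *run* of a design is a maximal stretch of consecutive times at which it is sampled. The next lemma says that a run of a design with a small count cannot end much higher than it began.

**Lemma 4.3.** *Let a run of $j$ occupy the times $s,\dots,s+u-1$. Put $N=N_j(s)$ and $y=x_{\hat b}(s)-g_j(s)e^{-4u/N}$. If $N+u<s/(7k)$ and two other designs have sample means above $y$ at time $s$, then $x_j(s+u)\le y$.*

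In the remaining two lemmas all means are zero and $\sigma=1$.

**Definition 4.1.** A time $t$ is *$\Gamma$-good* if all sample means are at most $\Gamma/\sqrt t$, and three designs have counts at least $t/\Gamma$ and sample means at least $-\Gamma/\sqrt t$.

**Lemma 4.4.** *The probability that there are infinitely many $\Gamma$-good times tends to one as $\Gamma\to\infty$.*

The reason is that $x_1-x_2$ in (3) has twice the variance of a single sample mean. Its large fluctuations force a third design to keep pace. The same effect rules out thin triangles.

For the main estimate, let $k\geq4$, $A=\{1,2,3\}$ and $F=\{4,\dots,k\}$. Fix a time $t_0$. Let $T$ and $L$ be powers of two with $T\ge L^{10000}t_0$, and put $R=TL^{-9000}$. The exponents are not optimized. Consider two conditions on the state:

- **(a)** $N_i\ge T/L$ and $|x_i|\le L/\sqrt T$ for all $i\in A$.
- **(b)** Every design in $F$ has a smaller sample mean than every design in $A$, and $\sum_{j\in F}(N_j+\hat N_j)\le R$.

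**Definition 4.2.** A time $t\in[T/8,2T]$ is *admissible* if (a) holds throughout $[T/8,t]$, and (b) holds at every time in $[T/8,t)$ at which a design in $A$ is sampled. Let $E_T$ be the event that at some admissible time $\tau\ge T$, (b) holds and a design in $F$ is sampled.

**Lemma 4.5.** *Conditionally on the history up to $t_0$ and on the entire sample sequences of the designs in $F$, the event $E_T$ has probability at most $C/L$, where $C$ depends only on $k$.*

## 5 Conclusions

For a common known variance, OCBA-1 is inconsistent exactly when three non-best designs tie, and its worst-case limiting PFS is $1-3/k$. A larger fixed initial sample does not improve this worst case. Any safeguard that samples every design infinitely often restores consistency, by the strong law of large numbers.

Our results are asymptotic and do not give a useful numerical value of $\mathrm{PFS}_\infty$ at a specified gap. Computing that value remains open, as does the extension to unequal or estimated variances and to increments $\Delta>1$.

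# Appendix

The algorithm is invariant under a common shift and positive rescaling of all samples, so we take $\sigma=1$. We write $\bar X_i(n)=\mu_i+W_i(n)/n$ with independent standard Brownian motions $W_i$. Given the history at any time, their unused increments are again independent Brownian motions. The letters $c,C$ denote positive constants, and LIL stands for the law of the iterated logarithm.

## A.1 Proofs of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* (i) By (2), the leader's target exceeds each of the other targets and is at most their sum. The second-largest target is $z/g^2$, and $t+1\le(k-1+\sqrt{k-1})\,z/g^2$.

(ii) The claims about $j$ follow from $\sum_iD_i=1$, $D_i\le D_j$ and (i). A design is sampled only when its count is below its target, which gives the bound on the counts.

(iii) If $j$ is outside the top two, then $\hat N_{\hat b}\ge\sqrt2\hat N_j$. Hence

$$\hat N_{\hat b}-\hat N_j\ge(1-2^{-1/2})\frac t{2k}\ge\frac t{7k}.\tag{A.1}$$

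If $j$ is sampled, the left side is at most $N_{\hat b}-N_j$. □

*Proof of Lemma 4.2.* Put $V=\sum_{j\ge3}N_j\le(k-2)m$ and $\hat V=\sum_{j\ge3}\hat N_j$. By Lemma 4.1(ii), $N_1$ and $N_2$ lie in $[t/2-V-1,\,t/2+1]$. So they are within $3km$ of $n$, and $|N_1-N_2|\le km$.

Suppose design 1 is sampled; the case of design 2 is symmetric. Then $D_1\le km$, so $\hat N_j\le2km$ for $j\ge3$. For $n/m$ large, designs 1 and 2 are therefore the top two, and

$$|\hat N_1-\hat N_2|\le\frac{\hat V^2}{\hat N_1+\hat N_2}\le\frac\eta2\hat V,\qquad z\ge\Big(1-\frac\eta2\Big)n(x_1-x_2)^2 .$$

Since $D_1>0$ and $D_1+D_2=1-\hat V+V$,

$$N_2-N_1=(D_1-D_2)-(\hat N_1-\hat N_2)>(1-\eta/2)\hat V-V-1 .$$

If (3) fails, the right side is positive, and the sample reduces $|N_1-N_2|$ by one.

So if (3) failed at every sample of design 1 or 2 in the interval, there would be at most $km$ such samples. The other designs receive at most $km$ samples. But the interval contains more than $2km$ times. □

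*Proof of Lemma 4.3.* At time $s$, design $j$ is outside the top two. The leader $\ell$ thus has count at least $s/(7k)>N+u$. No other design changes during the run.

If $j$ were the leader at time $s+u$, it would have a larger target and a smaller count than $\ell$. By (A.1), its deficit would also exceed those of all the remaining designs, and the run would continue. Hence $x_j(s+u)<x_\ell$.

For $x_j<x_\ell$, regard the shares $\alpha_i=\hat N_i/(t+1)$ as functions of $\xi=-2\log g_j$, with the other sample means fixed. Put $\omega=\alpha_j(1+\alpha_j/\alpha_\ell)\in(0,1)$. Differentiating (2) gives

$$\alpha_j'=\alpha_j(1-\omega),\qquad\alpha_\ell'=\alpha_j^2/\alpha_\ell-\alpha_\ell\omega,\qquad\alpha_i'=-\alpha_i\omega\quad(i\ne j,\ell).$$

Thus $\alpha_j$ is increasing, and for every $i\ne j$,

$$(\alpha_j-\alpha_i)'\ge\alpha_j\min\{1-\omega,\ 1-\alpha_j/\alpha_\ell\}>0.\tag{A.2}$$

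Applied to each fixed vector of counts, this strict monotonicity also shows that ties between deficits have probability zero.

While $j$ is outside the top two, $\alpha_j/\alpha_\ell\le2^{-1/2}$ and $\alpha_j\le1/(2+\sqrt2)$. Then $\omega\le1/2$, and the bound in (A.2) is at least $\alpha_j/4$.

At time $s$ we have $\alpha_j>N/(s+1)$. Raising $x_j$ from $x_j(s)$ to $y$ increases $\xi$ by $8u/N$, and so increases each $\alpha_j-\alpha_i$ by at least $2u/(s+1)$. Also $\alpha_j-\alpha_i\ge-1/2$ always. If $x_j(s+u)>y$, each $D_j-D_i$ has therefore increased during the run by at least $2u-u/2-u>0$. The run would again continue, a contradiction. □

## A.2 Proof of Lemma 3.1

Each $x_i(t)$ converges, to $\mu_i$ if $i\in J$ and to its final value otherwise. Let $G$ be the set of designs with the largest limit. Almost surely the values $\bar X_i(n)$, $n\in\mathbb N$, differ from one another and from all the means. So $|G|\ge2$ implies $G\subseteq J$. It suffices to show that $|G|\le2$ implies $J=\{1,\dots,k\}$. We use the bound

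$$N_i(t)\le n_0+1+\max_{s\le t}\hat N_i(s).\tag{A.3}$$

If $|G|=1$, the target shares converge to positive limits $\alpha_i$. By (A.3), $\limsup N_i/t\le\alpha_i$. Both the shares $N_i/t$ and the $\alpha_i$ sum to one, so $N_i/t\to\alpha_i>0$.

Now let $G=\{1,2\}$. For $j\ge3$, $g_j$ tends to some $\gamma_j>0$. Since $z\le tg^2=o(t)$, we get $N_j=o(t)$ and hence $N_1,N_2\sim t/2$. The LIL then gives $z=O(\log\log t)$. So $N_j=O(\log\log t)$, and the counts and targets of designs 1 and 2 are $t/2+O(\log\log t)$.

Put $Z(n)=n(\bar X_1(n)-\bar X_2(n))^2$. By the LIL, $\limsup Z(n)/\log\log n=4$. Almost surely, changing $n$ by $O(\log n)$ changes $\bar X_i(n)$ by $o(n^{-1/2})$. Therefore $z\le(4+o(1))\log\log t$, and (A.3) yields

$$N_j(t)\le(4+o(1))\gamma_j^{-2}\log\log t\qquad(j\ge3).$$

For $j\notin J$ the count is bounded. Apply Lemma 4.2 with $m=\log n$ along a sequence on which $Z(n)\sim4\log\log n$. Dividing (3) by $4\log\log n$ gives

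$$(1-\eta)\sum_{j\ge3}\gamma_j^{-2}\le\sum_{j\ge3,\ j\in J}\gamma_j^{-2}.$$

Since $\eta$ is arbitrary, every design belongs to $J$. □

## A.3 Three Auxiliary Estimates

For two paths $W,W'$, we say that they *$\rho$-separate at $n$* if

$$n\big(W(n_1)/n_1-W'(n_2)/n_2\big)^2\ge3\log\rho\quad\text{whenever }|n_1-n|,|n_2-n|\le ne^{-\rho/4}.$$

**Lemma A.1.** *Let $W,W'$ be independent Brownian motions, each started at a time in $[0,u]$ from a point of $[-\sqrt u,\sqrt u]$. The following bounds hold as $\rho\to\infty$, uniformly in these data.*

*(i) With probability $1-O(\rho^{-1/10})$, $W(n)^2\le2.4\,n\log\rho$ for all $n\in[u,ue^{5\rho}]$.*

*(ii) With probability $1-O(\rho^{-2})$, the paths $\rho$-separate at some $n\in[u,ue^{\rho/4}]$.*

*Proof of (i).* Cover the range by $O(\rho)$ intervals $[y,1.05y]$. By the reflection principle, the bound fails on a given one with probability at most $2\exp\{-(\sqrt{2.4\log\rho}-1)^2/2.1\}=O(\rho^{-1.1})$.

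*Proof of (ii).* For large $\rho$, the range contains at least $\rho/20$ points $n=100^ju$ with $j\geq1$. Given the paths up to $n/100$, the difference $W(n)-W'(n)$ is Gaussian with variance $1.98n$. Its square exceeds $3.1\,n\log\rho$ with conditional probability at least $\rho^{-0.8}$. This happens at one of the points with probability at least $1-\exp(-\rho^{0.2}/20)$.

By Doob's inequality, with probability $1-O(\rho e^{-\rho/4})$, moving any of these points by at most $ne^{-\rho/4}$ changes $W(n)/n$ and $W'(n)/n$ by at most $n^{-1/2}$. Finally, $\sqrt{3.1\log\rho}-2\ge\sqrt{3\log\rho}$ for large $\rho$. □

**Lemma A.2.** *Let $M$ be a discrete-time process whose steps, given the past, are centred Gaussian with standard deviation either $0$ or in $[a_1,a_2]$, where $a_1>0$. Let $h\ge a_2$. Among the first $n$ steps, let $\nu$ count those that have positive variance and start in $[-h,h]$. Then*

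$$\mathbb P(\nu\ge y)\le2\exp\big\{-c\,y\,a_1^2/(ha_2\sqrt n)\big\}.$$

*Proof.* The function $\psi(x)=\sqrt{x^2+h^2}$ is convex and 1-Lipschitz, and $\psi''\ge c/h$ on $[-2h,2h]$. Each counted step increases $\psi(M)$ by at least $ca_1^2/h$ in conditional expectation, and no step decreases it in conditional expectation. The total expected increase is at most $\mathbb E|M_n-M_0|\le a_2\sqrt n$.

Hence $\mathbb E\nu\le\bar\nu:=\lceil Cha_2\sqrt n/a_1^2\rceil$. The same bound holds conditionally after any stopping time. Repeated use of Markov's inequality gives $\mathbb P(\nu\ge2j\bar\nu)\le2^{-j}$. □

**Lemma A.3.** *Let $B$ be a Brownian motion with any starting point, and let $I(q)=I_0+\int_0^q\operatorname{sgn}B$ for any constant $I_0$. Divide $[s,2s]$ into intervals of length $r$, where $s/r\in\mathbb N$. The expected number of these intervals that contain a time $q$ with $|B(q)|\le3\sqrt r$ and $|I(q)|\le2r$ is at most $C\sqrt{r/s}$.*

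*Proof.* Let $\lambda$ be the local time of $B$ at zero. After the first such time $q$ in an interval, $\lambda$ grows by at least $c\sqrt r$ in conditional expectation during $[q,q+r]$. Throughout this period $|I|\le3r$. These periods have bounded overlap, so it suffices to show that

$$\mathbb E\int_s^{3s}\mathbf 1\{|I|\le3r\}\,d\lambda\le Cr/\sqrt s.$$

Let $\zeta$ be the first zero of $B$ and put $a=I(\zeta)=I_0+\zeta\operatorname{sgn}B(0)$. By Lévy's theorem [11], the time that a Brownian bridge from 0 to 0 of length $u$ spends positive is uniform on $[0,u]$. Let $\Xi$ be uniform on $[-1,1]$. Given $\zeta$, the expectation above is then

$$\int_{u>0,\ s\le\zeta+u\le3s}(2\pi u)^{-1/2}\,\mathbb P(|a+u\Xi|\le3r)\,du .$$

The probability is at most $\min(1,3r/u)$, and it vanishes for $u<|a|-3r$. So the integral is at most $Cr/\sqrt{\max(|a|,s-\zeta)}$, and it is zero if $\zeta>3s$.

This gives the required bound on $\{\zeta\le s/2\}$. On $[s/2,3s]$ the density of $\zeta$ is at most $C/s$, and $\int_{s/2}^{3s}|I_0\pm y|^{-1/2}dy\le C\sqrt s$. This gives the bound on the remaining range. □

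## A.4 Proof of Lemma 4.4

Let $f(s)$ be the third-largest count at time $\lfloor s\rfloor$, with $f(s)=n_0$ for $s<kn_0$. We first show that, for large $\rho_0$,

$$\limsup_{t\to\infty}\mathbb P\big(f(t)\le te^{-2\rho_0}\big)\le C\rho_0^{-1/10}.\tag{A.4}$$

By Lemma A.1, outside an event of probability $C\rho_0^{-1/10}$, the following hold for every $\rho\in\{\rho_0,2\rho_0,4\rho_0,\dots\}$:

- $n\bar X_i(n)^2\le2.4\log\rho$ for all $i$ and all $n\in[te^{-5\rho},t]$.
- Every pair of the paths $W_i$ $\rho$-separates at some $n\in[te^{-\rho},te^{-3\rho/4}]$.

Suppose also that $f(t)\le te^{-2\rho_0}$. Take the largest $\rho$ in this sequence with $f(te^{-\rho/2})\le m:=te^{-2\rho}$. It exists because $f\ge1$. By maximality, $f(te^{-\rho})>te^{-4\rho}$.

Label the two designs with the largest counts at time $te^{-\rho/2}$ as 1 and 2. Apply Lemma 4.2 at their separation point, with $\eta=0.01$. At the resulting time, $V=\sum_{j\ge3}N_j$ satisfies

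$$V>te^{-4\rho},\qquad2.97\log\rho\sum_{j\ge3}g_j^{-2}\le1+V.\tag{A.5}$$

The leader's count is at least $e^\rho m/2$. So $g_j^2\le2.5\log\rho/N_j$ for every $j\ge3$ with $N_j\ge te^{-5\rho}$. The left side of the second inequality in (A.5) is thus at least $1.18(V-kte^{-5\rho})\ge1.1V$. Hence $V\le10$.

Now (A.5) gives $\rho\ge\frac14\log(t/10)$ and $g_3^2\ge\frac14\log\rho$. But $g_3\le1+\max_{i}\max_{n\in\{1,\dots,10\}}|\bar X_i(n)|$. The probability that these inequalities hold together tends to zero as $t\to\infty$. This proves (A.4).

Given $\eta>0$, we can now choose $c_0,C_0$ so that, for every large $t$, with probability at least $1-\eta$ we have $f(t)\ge c_0t$ and $\max_i\sup_{n\le kt}|W_i(n)|\le C_0\sqrt t$. At some time in $[t,kt]$ a design with a maximal count is sampled. By Lemma 4.1(ii) it is the leader. On the event just described, this time is $\Gamma$-good for some $\Gamma=\Gamma(k,c_0,C_0)$. Letting $t\to\infty$ proves the lemma. □

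## A.5 Proof of Lemma 4.5

All probabilities are conditional as in the statement. Implied constants depend only on $k$, and we may assume that $L$ is large.

Let $\tau$ be as in the definition of $E_T$. The leader at $\tau$ lies in $A$. At the cost of a factor 3, we assume that it is design 3. Define

$$H=\sqrt{N_1^2+N_2^2}-N_3,\qquad d=TL^{-500}.$$

By Lemma 4.1(ii), all deficits at $\tau$ are $O(R)$. Hence (2) gives $H(\tau)=O(R)$ and $N_3(\tau)\ge0.4T$.

**Case 1: $|N_1(\tau)-N_2(\tau)|>d$.** Put $w=TL^{-3000}$. Let $t'$ be the multiple of $w$ with $w\le\tau-t'<2w$.

*Design 3 is sampled often.* Consider a time in $[T/8,\tau)$ at which design 3 is sampled and $N_3>\max(N_1,N_2)$. By Lemma 4.1(ii), design 3 is the leader. We have $\max(D_1,D_2)\le D_3$, and (b) gives $\min(D_1,D_2)\le R$. Substituting these bounds into $\hat N_3^2\le\hat N_1^2+\hat N_2^2+R^2$ gives

$$0<2D_3\big(N_3-\max(N_1,N_2)\big)\le H\Big(\sqrt{N_1^2+N_2^2}+N_3\Big)+O(RT).\tag{A.6}$$

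The factor multiplying $H$ is of order $T$, so $H\ge-CR$. If instead $N_3\le\max(N_1,N_2)$, then $H\ge0$.

Only samples of design 3 decrease $H$, each by one. Since $N_3(t')>T/8$, design 3 is sampled during $[T/8,t')$. Therefore $H(t')\ge-CR-1$.

Each sample of design 1 or 2 increases $H$ by at least $1/(2L)$, and at most $R$ samples go to $F$. If design 3 is sampled $\nu$ times in $[t',\tau)$, then $(w-R-\nu)/(2L)-\nu\le O(R)$. Hence

$$\nu\ge w/(3L).\tag{A.7}$$

*Design 3 is sampled only when a martingale is small.* On $[t',\tau]$ we have $H=O(w)$. By (a),

$$N_3-\max(N_1,N_2)\ge\frac{\min(N_1,N_2)^2}{4T}-O(w)\ge\frac T{5L^2}.$$

So whenever design 3 is sampled in this interval, it is the leader, and (A.6) gives $D_3=O(wL^2)$. With $n_i=N_i(t')$, Lemma 4.1(ii) gives $\hat N_i=n_i+O(wL^2)$. Since $\hat N_1^{1/2}g_1=\hat N_2^{1/2}g_2$, condition (a) yields

$$\sum_{i\in A}c_ix_i=\sqrt{n_1}\,g_1-\sqrt{n_2}\,g_2=O(wL^{7/2}/T),$$

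where $(c_1,c_2,c_3)=(-\sqrt{n_1},\ \sqrt{n_2},\ \sqrt{n_1}-\sqrt{n_2})$. For $t\ge t'$ define

$$M(t)=\sqrt T\sum_{i\in A}c_i\,W_i(N_i(t))/n_i .$$

On $[t',\tau]$ we have $W_i(N_i)/n_i=x_i+O(wL^2T^{-3/2})$. Thus $|M|\le h:=wL^4/\sqrt T$ at each of the $\nu$ times.

A sample of $i\in A$ gives $M$ a centred Gaussian step with standard deviation $\sqrt T|c_i|/n_i$. Since $|n_1-n_2|\ge d/2$, these three numbers lie in $[L^{-501},L]$. Whether they do so is known at time $t'$. Moreover, $h\ge L$ and

$$hL\sqrt{2w}\,L^{1002}=\sqrt2\,wL^{-493}.$$

By Lemma A.2, for each fixed $t'$, the probability of as many such steps as (A.7) requires is $O(e^{-cL})$. There are at most $2L^{3000}$ values of $t'$. So Case 1 has probability $O(1/L)$.

**Case 2: $|N_1(\tau)-N_2(\tau)|\le d$.** Write $p(t)=N_1(t)+N_2(t)$. Call a time *$r$-close* if it is admissible and

$$p(t)\ge T/2-r,\quad|N_1-N_2|\le r,\quad|x_1-x_2|\le\sqrt r/T,\quad x_3\ge x_1-\sqrt r/T .$$

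At $\tau$ we have $\hat N_1=\hat N_2+O(d)$. By (2), $N_1,N_2\ge0.29T$ and $g_1/g_2=1+O(d/T)$. So $|x_1-x_2|=O(dLT^{-3/2})$, and $\tau$ is $d$-close. We show that $d$-close times are unlikely.

Let $\theta_p$ be the first time with $p(t)=p$. Let $U(p)$ and $Y(p)$ be the values of $N_1-N_2$ and $W_1(N_1)-W_2(N_2)$ at that time. Interpolate $Y$ by the increments of $W_1$ or $-W_2$, according to the design sampled. After time $2T$, continue $Y$ with independent Brownian increments. Each unit piece is then a fresh Brownian path. So, given the history up to $\theta_p\le2T$, the process $Y(p+\cdot)$ is a Brownian motion.

For $j=0,\dots,17$ put

$$r_j=TL^{-80-20j},\qquad s_j=r_jL^{-3},\qquad h_j=L^{-19}\sqrt{s_j}.$$

Let $\mathcal G$ be the event that the following hold for all these $j$:

- $|W_i(n)-W_i(n')|\le\sqrt{s_jL}$ for $i=1,2$ and all $n,n'\in[T/8,2T]$ with $|n-n'|\le2s_j$.
- For every multiple $p\in[T/4,2T]$ of $s_j$, $Y$ visits $[-h_j,h_j]$ in at most $s_jL^{-18}$ of the unit intervals of $[p,p+2s_j]$.

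Then $\mathbb P(\mathcal G^c)=O(e^{-cL})$. For the first property, apply the reflection principle on each of $L^{O(1)}$ blocks. For the second, Lemma A.2 bounds the number of unit intervals that start in $[-2h_j,2h_j]$. Any other visit requires an oscillation of size $h_j$ within a unit interval. This has total probability $O(Te^{-h_j^2/2})$, and $h_j^2\ge\sqrt T$.

**Claim.** *Suppose that $\mathcal G$ holds, $s=s_j$, and $t$ is $s$-close. Let $p$ be a multiple of $s$ with $0\le p(t)-p<2s$. Then $\theta_p$ is $r_j$-close, and*

$$\Big|U(p(t))-U(p)-\int_p^{p(t)}\operatorname{sgn}Y\Big|\le2sL^{-18}.\tag{A.8}$$

*Proof of the Claim.* Throughout $[\theta_p,t]$ we have $N_1+N_2\ge T/2-3s$ and $|N_1-N_2|\le3s$. So $N_1,N_2>T/5$, and all these times are admissible. By (a) and $\mathcal G$, both $x_1$ and $x_2$ stay within $\gamma=C\sqrt{sL}/T$ of $x_1(t)$, where $C\geq1$.

Suppose that $x_3<x_1(t)-10\sqrt L\gamma$ at some time in this interval. Since $t$ is $s$-close, design 3 must be sampled with this sample mean before $t$. At that moment $g\le2\gamma$ and $g_3\ge9\sqrt L\gamma$. Thus $\hat N_3\le8T/(81L)<N_3$, which is impossible. Therefore

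$$x_3\ge x_1(t)-O(L\sqrt s/T)\quad\text{throughout }[\theta_p,t].\tag{A.9}$$

Since $r_j=sL^3$, the time $\theta_p$ is $r_j$-close.

Next suppose that design 1 is sampled in $[\theta_p,t)$ while $x_2>x_1$. By (b), design 2 is in the top two, so $\hat N_2\ge cT$. Also $0<\hat N_2-\hat N_1\le N_2-N_1\le3s$. There are two possibilities.

- If design 3 leads, then $g_1/g_2=1+O(s/T)$. Hence $x_2-x_1=O(sLT^{-3/2})$.
- If design 2 leads, then $\hat N_3^2\le\hat N_2^2-\hat N_1^2=O(sT)$. Hence $(g_1/g_3)^2=\hat N_3/\hat N_1=O(\sqrt{s/T})$. By (A.9), $g_3=O(L\sqrt s/T)$.

In both cases $x_2-x_1=O\big(L(s/T)^{1/4}\sqrt s/T\big)$.

Now $Y=N_1(x_1-x_2)+(N_1-N_2)x_2$ and $s/T\le L^{-83}$. It follows that $Y\ge-h_j$ whenever design 1 is sampled in $[\theta_p,t)$. In the same way, $Y\le h_j$ whenever design 2 is sampled. So on every unit interval in which $Y$ avoids $[-h_j,h_j]$, the increment of $U$ equals $\operatorname{sgn}Y$. The second property of $\mathcal G$ gives (A.8), which proves the Claim.

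Let $Q_j$ be the number of multiples $p$ of $s_j$ for which $\theta_p$ is $r_j$-close. Then $Q_j\le2T/s_j$, and in particular $Q_0\le2L^{83}$.

Fix $j<17$, and put $s=s_j$ and $r=r_{j+1}=sL^{-17}$. Let $q$ be counted by $Q_{j+1}$, and let $p$ be the multiple of $s$ with $s\le q-p<2s$. On $\mathcal G$, the Claim shows that $p$ is counted by $Q_j$. The $r$-closeness of $\theta_q$ and (A.8) give

$$|Y(q)|\le3\sqrt r,\qquad\Big|U(p)+\int_p^q\operatorname{sgn}Y\Big|\le2r .$$

An interval of length $r$ contains $O(L^3)$ multiples of $s_{j+1}$. Whether $\theta_p$ is $r_j$-close is known at time $\theta_p$. Applying Lemma A.3 from that time gives

$$\mathbb EQ_{j+1}\le CL^3L^{-17/2}\,\mathbb EQ_j+\frac{2T}{s_{j+1}}\mathbb P(\mathcal G^c)\le L^{-5}\,\mathbb EQ_j+O(e^{-cL}).$$

Hence $\mathbb EQ_{17}=O(L^{-2})$.

Finally, $d\le s_{17}$. So by the Claim, on $\mathcal G$ the existence of a $d$-close time implies $Q_{17}\ge1$. Case 2 therefore has probability $O(L^{-2})$. □

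## A.6 Proof of Theorem 3.1

Take the common mean to be zero. Lemma 3.1 gives $|J|\ge3$, and the law of $J$ is invariant under permutations. It remains to prove $|J|\le3$ for $k\ge4$.

We show that, given any history for which $t_0$ is $\Gamma$-good, $\{|J|\le3\}$ has probability at least some $c(k,\Gamma)>0$. The conditional probabilities of this event converge almost surely to its indicator, so Lemma 4.4 then completes the proof.

Condition on such a history. Label the three designs of Definition 4.1 as $A=\{1,2,3\}$, and let $F$ be the rest. Put

$$\varepsilon=10^{-4}/\sqrt{t_0},\qquad m_j=2N_j(t_0)\quad(j\ge3),$$

so that $\sum_{j\ge3}m_j\le2t_0$. By Brownian scaling, all constants chosen below depend only on $k$ and $\Gamma$.

**Step 1: freezing events.** For $j\ge3$ and $K>0$, let $\Phi_j(K)$ be the event that

$$W_j(n)\le(\Gamma+1)\sqrt n\ \text{ on }[m_j/2,m_j],\qquad W_j(m_j)\le-K\sqrt{m_j}.$$

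Since $W_j(m_j/2)\le\Gamma\sqrt{m_j/2}$, this event has probability at least some $\phi(K)>0$. We use the following fact.

> (†) Let $t_0\le t\le\Lambda't_0$. Suppose that $x_1,x_2\ge-C'/\sqrt{t_0}$, and that every design with count at least $t_0/(7k)$ has sample mean at most $C'/\sqrt{t_0}$. If $K$ is large in terms of $\Lambda'$ and $C'$, $\Phi_j(K)$ holds and $N_j=m_j$, then $j$ is not sampled at time $t$.

Indeed, for large $K$, design $j$ is outside the top two and $g_j\ge K/(2\sqrt{m_j})$. If it were sampled, Lemma 4.1(iii) would give $g\le2C'/\sqrt{t_0}$. Then $\hat N_j\le16\Lambda'C'^2m_j/K^2<m_j$, a contradiction.

**Step 2: pushing $F$ down.** Choose $\Lambda>14k$ large, and then $C_1$ large, so that the event $\Omega_1$ defined by the following properties has probability at least $1/2$:

- $|\bar X_i(n)|\le C_1/\sqrt{t_0}$ for $i=1,2$ and all $n\ge N_i(t_0)$.
- For all $n\ge\Lambda t_0/(7k)$, the numbers $|\bar X_1(n)|$, $|\bar X_2(n)|$ and $(W_3(n)-W_3(m_3))/n$ are at most $\varepsilon$.
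- $\Lambda t_0(\bar X_1(n_1)-\bar X_2(n_2))^2\ge1/100$ for all $n_1,n_2$ within $6kt_0$ of $\Lambda t_0$.

This is possible because the first two probabilities tend to one, and the third tends to $\mathbb P(|\mathcal N(0,2)|\ge0.1)>0.9$. The event $\Omega_1$ is independent of $\Phi_3(K)$ and of the samples of $F$.

Choose $K_1$ by (†), with $\Lambda'=3\Lambda$ and $C'=\max\{C_1,(\Gamma+1)\sqrt{7k}\}$. Assume $\Omega_1$, and $\Phi_j(K_1)$ for all $j\ge3$. By induction on time, $N_j\le m_j$ for all $j\ge3$ up to time $3\Lambda t_0$.

Apply Lemma 4.2 with $m=2t_0$, $n=\Lambda t_0$ and $\eta=1/2$. It gives a time $t_1\in[2\Lambda t_0,3\Lambda t_0]$ at which design 1 or 2 leads and $g_j^2\ge1/(600t_0)$ for $j\ge3$. Hence $x_j(t_1)\le-400\varepsilon$ for $j\in F$. From $t_1$ on, $|x_1|,|x_2|\le\varepsilon$.

**Step 3: $F$ stays down between runs.** We show that, as long as $N_j\le m_j$ for all $j\in F$, each $j\in F$ satisfies

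$$x_j\le-3\varepsilon\quad\text{at all times }t\ge t_1\text{ that are not strictly inside a run of }j.\tag{A.10}$$

Here a run occupying $s,\dots,s+u-1$ has the times $s+1,\dots,s+u-1$ strictly inside it.

Give a run of length $u$ that starts at count $N$ the weight $\kappa=4u/N$. The weights of the runs of $j$ after $t_1$ sum to at most 4. Suppose inductively that the earlier runs have total weight $\kappa_0$, and that the next run starts with $x_j\le-(400e^{-\kappa_0}-\kappa_0)\varepsilon$.

At this time $j$ is outside the top two. By Lemma 4.1(iii), the leader's count is at least $\Lambda t_0/(7k)>2t_0$. So the leader is in $A$, and its sample mean $a$ satisfies $|a|\le\varepsilon$. For design 3, this uses $W_3(m_3)<0$ and $a\ge x_1$. The level in Lemma 4.3 therefore satisfies

$$y=x_je^{-\kappa}+a(1-e^{-\kappa})\le-(400e^{-\kappa_0-\kappa}-\kappa_0-\kappa)\varepsilon\le-3\varepsilon .$$

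Designs 1 and 2 lie above $y$, so the run ends with $x_j\le y$. This proves (A.10).

**Step 4: estimates at large scales.** For each power of two $T\ge t_0$, let $L$ be the largest power of two with $L^{10000}t_0\le T$, and put $\rho=\log L$. Let $\Omega_2$ be the event that the following hold for every $T$ with $L\ge L_0$:

1. $(n+3t_0)\bar X_i(n)^2\le2.4\log\rho$ for $i\in A$ and $N_i(t_0)\le n\le2T$.
2. Each pair of $W_1,W_2,W_3$ $\rho$-separates at some $n\in[TL^{-1/2},TL^{-1/4}]$.
3. $E_T$ does not occur.

Conditionally on the samples of $F$, the probability of $\Omega_2$ tends to one uniformly as $L_0\to\infty$. Property 1 follows from the LIL, because $N_i(t_0)\ge t_0/\Gamma$, $|W_i(N_i(t_0))|\le\Gamma\sqrt{t_0}$ and $\log\log(2T/t_0)=\log\rho+O(1)$. By Lemmas A.1(ii) and 4.5, Properties 2 and 3 fail at a given $T$ with probability $O((\log L)^{-2})$. These bounds are summable, since each power of two $L$ corresponds to 10000 values of $T$.

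Fix a large power of two $L_0$ for which $\Omega_2$ fails with conditional probability at most $\phi(K_1)/4$. Let $T_0$ be the first $T$ with $L=L_0$. We may assume that $T_0/8\ge3\Lambda t_0$.

Property 1 bounds the sample means in $A$ by a constant multiple of $1/\sqrt{t_0}$ up to time $2T_0\le4L_0^{10000}t_0$. So (†) provides $K_2\ge K_1$ such that, on

$$\Omega=\Omega_1\cap\Phi_3(K_1)\cap\Omega_2\cap\bigcap_{j\in F}\Phi_j(K_2),$$

we have $N_j\le m_j$ for all $j\in F$ up to time $2T_0$. Moreover,

$$\mathbb P(\Omega)\ge\tfrac14\phi(K_1)\phi(K_2)^{k-3}.$$

**Step 5: $J\subseteq A$ on $\Omega$.** Any run of a design in $F$ that starts before $T_0$ ends by time $T_0+t_0$. Suppose that such a run starts at or after $T_0$, and let $\tau$ be the first such starting time. Then $N_j\le m_j$ for $j\in F$ up to $\tau$. Let $T$ be the power of two with $T\le\tau<2T$.

We first verify (a). Suppose that $N_i(T/8)<T/L$ for some $i\in A$. Apply Lemma 4.2 to the other two designs of $A$, with $m=T/L$, $\eta=0.01$ and $n$ from Property 2. At the resulting time, the leader's count is at least $c\sqrt L\,(N_i+3t_0)$. Property 1 then gives $g_i^2\le2.5\log\rho/(N_i+3t_0)$. So (3) implies

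$$1.18\,(N_i+3t_0)\le1+N_i+2t_0,$$

which is false. Thus all counts in $A$ are at least $T/L$ from time $T/8$ on. By Property 1, (a) holds throughout $[T/8,\tau]$.

We next verify (b), both at $\tau$ and at the times in $[T/8,\tau)$ when a design in $A$ is sampled. None of these times is strictly inside a run of a design in $F$, so (A.10) applies. Since $L/\sqrt T\le\varepsilon$, all of $F$ lies below all of $A$, and $g_j\ge2\varepsilon$ for $j\in F$. Also $z\le8L^2$ by (a). Hence

$$\sum_{j\in F}(N_j+\hat N_j)=O(L^2t_0)\le R .$$

Thus $E_T$ occurs, contrary to Property 3. So the designs in $F$ are sampled only finitely often on $\Omega$. □

## A.7 Proof of Theorem 3.2

*Proof of (i).* If $J=\{1,\dots,k\}$, all sample means converge to the true means. The case $|G|=1$ of Section A.2 then gives $N_i/t\to\alpha_i^*$.

Otherwise, by Lemma 3.1, three designs have the mean $v$. Since $b$ is unique, $v<\mu_b$, and so $b\notin J$. The final sample mean of $b$ is below $v$, so $b$ is not the leader at large times. Bounded convergence gives the limit of $\mathrm{PFS}_t$.

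*Proof of (ii).* The argument above shows that a triple tie is necessary.

For sufficiency, let $\mu$ and $\mu'$ differ only on a set $S$ of designs, and put $\delta_i=\mu_i-\mu_i'$. For every event $\mathcal E\subseteq\{J\cap S=\emptyset\}$ determined by the observed samples,

$$\mathbb P_\mu(\mathcal E)=\mathbb E_{\mu'}\Big[\mathbf 1_{\mathcal E}\prod_{i\in S}\exp\Big\{N_i\delta_i(x_i-\mu_i')-\tfrac12N_i\delta_i^2\Big\}\Big],\tag{A.11}$$

where $N_i$ and $x_i$ denote final values. To see this, split $\mathcal E$ according to the final counts of the designs in $S$. Each piece depends on a fixed finite number of their samples, so the usual Gaussian likelihood ratio applies.

Now suppose that $\mu_1=\mu_2=\mu_3<\mu_b$. Let all coordinates of $\mu'$ equal $\mu_1$, and take $S=\{4,\dots,k\}$ and $\mathcal E=\{J=\{1,2,3\}\}$. By Theorem 3.1, $\mathbb P_{\mu'}(\mathcal E)=\binom k3^{-1}$. So (A.11) gives $\mathbb P_\mu(b\notin J)>0$. □

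## A.8 Proof of Theorem 3.3

*Proof of (i).* For any mean vector $\mu$, let $S$ be the set of designs with the largest mean, and put $\pi(\mu)=\mathbb P_\mu(J\cap S\ne\emptyset)$. We prove

$$\pi(\mu)\ge\max(|S|,3)/k$$

by induction on the number of distinct means. If all means are equal, then $\pi(\mu)=1$.

Otherwise, obtain $\mu'$ by lowering the means in $S$ to the second-largest distinct value. Let $S'\supset S$ be the set of best designs of $\mu'$. Under $\mu'$, on $\{J\cap S=\emptyset\}$, Lemma 3.1 gives $x_i<\mu_i'$ for the final sample mean of every $i\in S$. So the likelihood ratio in (A.11) is at most one, and

$$\pi(\mu)\ge\mathbb P_{\mu'}(J\cap S\ne\emptyset).$$

By Lemma 3.1 again, under $\mu'$ the set $J\cap S'$ is either empty or has at least $\min(3,|S'|)$ elements. Given its size $l\ge1$, it is a uniformly distributed subset of $S'$. It therefore meets $S$ with probability at least $\max(|S|,l)/|S'|$. Hence

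$$\pi(\mu)\ge\frac{\max(|S|,3)}{\max(|S'|,3)}\,\pi(\mu')\ge\frac{\max(|S|,3)}k .$$

Taking $S=\{b\}$ and using Theorem 3.2(i) proves (i).

*Proof of (ii).* Shift the non-best means to zero, and let $\mathbb P_0$ be the law under which all means are zero. By (A.11),

$$\mathrm{PFS}_\infty=\mathbb E_0\Big[\mathbf 1\{b\notin J\}\exp\big\{\delta N_bx_b-\tfrac12\delta^2N_b\big\}\Big].$$

By Theorem 3.1, $\mathbb P_0(b\notin J)=1-3/k>0$. By Lemma 3.1, $x_b<0$ on this event. The exponential is therefore positive, continuous and strictly decreasing in $\delta\ge0$, and it equals one at $\delta=0$. Dominated convergence proves (ii). □
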